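# The Posterior Variance as a Force: Exact Tracking Errors for Gaussian Process Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based controllers commonly cancel an unknown nonlinearity with the posterior mean of a Gaussian process, and their tracking error is bounded by a multiple of the posterior standard deviation. This leaves open whether the posterior mean is the right quantity to subtract. We show that the regression error, although centered at every state, exerts a systematic force on the closed loop. The force is the posterior variance times an explicit function of the reference velocity. For Matérn priors of smoothness $\nu<1/2$ and data on a grid, it determines the tracking error, which converges to a deterministic periodic signal after division by the posterior variance. This holds on an infinite time horizon and for all solutions of the non-Lipschitz closed loop that start near the reference. Adding the posterior variance to the control law improves the error by a power of the sample size. For the exponential kernel, we determine the exact error exponent and show that the improvement stops. For $\nu>2$, the same force gives the leading term of the mean error.

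## 1 Introduction

Gaussian process (GP) regression is attractive for control because it supplies both a model and a measure of its uncertainty. The two usually have separate roles. In the feedback linearizing controller of Lederer, Umlauft and Hirche (2021), the posterior mean cancels the unknown dynamics, while the posterior variance $\sigma_N^2$ enters only the safety certificate. The certificate treats the regression error as a worst-case disturbance and confines the tracking error to a set of radius $\mathcal O(\sigma_N\sqrt{\log N})$.

This separation appears natural, since the regression error has mean zero at every fixed state. However, the states visited by the closed loop depend on that error. We therefore ask whether the error is still centered along the trajectory it produces, and whether the posterior variance belongs in the control law itself.

### 1.1 Contribution

The main contribution of this article is an exact asymptotic law for the tracking error. If the reference state moves with velocity $v(t)\in\mathbb R^d$, the regression error acts like the additional input

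$$-\sigma_N^2\,\frac{v_d(t)}{\|v(t)\|^2}.\tag{1}$$

First, we prove that the tracking error is asymptotically the linear response to (1) for Matérn kernels with $\nu<1/2$. Its order is thus $\sigma_N^2$, with an explicit constant. Second, we show that compensating (1) gains a power of $N$ without changing the data or the gains. Third, we prove that the error is $\sigma_N^{2+o(1)}$ at $\nu=1/2$, with or without compensation. Finally, we identify (1) as the source of the leading bias for $\nu>2$.

### 1.2 Structure of this article

Section 2 introduces the regression model and discusses related work. The regression error is analyzed in Section 3 and the closed loop in Section 4. Section 5 evaluates an example, and Section 6 concludes. All proofs are in the appendix.

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants do not depend on the sample size $N$, which is taken large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(N^{-p})$ for every $p$. A spectral density $\varphi$ corresponds to the covariance $(2\pi)^{-d}\int \mathrm e^{i\omega\cdot(x-x')}\varphi(\omega)\,d\omega$.

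## 2 Related Work and Background

### 2.1 Gaussian Process Regression

We adopt the Bayesian model of Lederer et al. (2021) and the grid design of their control experiments.

**Assumption 1.** The set $\mathbb X\subset\mathbb R^d$, $d\ge2$, is a compact box. The unknown function $f$ is a sample of a zero mean GP whose Matérn kernel has the spectral density
$$\varphi(\omega)=c_k(l^{-2}+\|\omega\|^2)^{-\nu-d/2},\qquad c_k,l,\nu>0.$$
The inputs $x^{(i)}$ are the $N$ points of $\Delta\mathbb Z^d\cap\mathbb X$. The outputs $y^{(i)}$ are the values $f(x^{(i)})$ perturbed by independent $\mathcal N(0,\sigma_n^2)$ noise, $\sigma_n>0$.

We denote the posterior mean by $\mu_N$ and the regression error by $g=f-\mu_N$. The field $g$ is centered and Gaussian with variance $\sigma_N^2(x)$.

### 2.2 Tracking Error Bounds for Gaussian Process Control

Lederer et al. (2019, 2021) derive ultimate bounds from a uniform bound on $|g|$. Lederer et al. (2023) localize these bounds along the reference and relate them to the data density. These works assume Lipschitz sample paths, but their covering argument extends to Hölder paths. At fixed gains it gives the order $\sigma_N\sqrt{\log N}$, and we know of no better bound for $\nu\le1/2$.

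The posterior variance has been used to adapt feedback gains (Beckers et al., 2019) and to tighten constraints (Hewing et al., 2020a). It is also known that correlations between successive evaluations of a GP matter for trajectory prediction (Hewing et al., 2020b). To our knowledge, neither the force (1) nor its effect on convergence rates has been identified in this literature.

### 2.3 Motion in Random Velocity Fields

The mechanism behind (1) is classical in turbulent transport. Kesten and Papanicolaou (1979) show that a constant flow with a weak, sufficiently smooth random perturbation deviates like a Brownian motion with drift. Bailleul and Catellier (2017) extend this to flows. Expression (1) is their drift for an isotropic field acting in one direction.

These theorems do not apply when the drift dominates the tracking error, because $g$ is then too rough. Colombo, Hess-Childs and Rowan (2026) prove that trajectories in multiscale random fields are unique away from stagnation points above the Hölder exponent $1/2$. Below it, they give examples of non-uniqueness and bound the separation of solutions. We determine the effective drift below this threshold, simultaneously for all solutions.

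Like Colombo et al., we use independent layers of finite range that are averaged by the mean flow. Our passage from specially constructed solutions to arbitrary ones adapts an idea of Davie (2007) and Shaposhnikov (2016). Our lower bound is a change-of-measure argument in the spirit of Chatterjee (2019).

## 3 Asymptotic Structure of the Regression Error

The force (1) arises from the correlations of $g$, so we need more than a bound on its variance. Define the bandwidth $h$, the function $\Psi$ and the number $\sigma_*^2$ by

$$c_kh^{2\nu+d}=\sigma_n^2\Delta^d,\qquad \Psi(\omega)=\frac1{1+\|\omega\|^{2\nu+d}},\qquad \sigma_*^2=\frac{c_kh^{2\nu}}{(2\pi)^d}\int\Psi(\omega)\,d\omega .$$

Thus $h\asymp N^{-1/(2\nu+d)}$ and $\sigma_*^2\asymp N^{-2\nu/(2\nu+d)}$. The following lemma is a quantitative form of the equivalent kernel approximation (Silverman, 1984; Sollich and Williams, 2005).

**Lemma 1.** *Consider a GP satisfying Assumption 1 and a compact set $\mathbb K$ in the interior of $\mathbb X$. There is a centered stationary field $g^*$ with spectral density $\sigma_n^2\Delta^d\Psi(h\omega)$, jointly Gaussian with $g$, such that*
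$$\sup_{x\in\mathbb K}\|\partial^\beta(g-g^*)(x)\|_2\lesssim h^{\nu-|\beta|}(\Delta^\nu+h^2)$$
*for every multi-index with $|\beta|<\nu$. In particular, $\sigma_N^2(x)=\sigma_*^2(1+\mathcal O(\Delta^\nu+h^2))$ uniformly on $\mathbb K$.*

The regression error is therefore close to an isotropic field with standard deviation $\sigma_*$ and correlation length $h$.

## 4 Exact Tracking Errors for Control of Unknown Dynamical Systems

### 4.1 Tracking Control Design

We consider the system
$$\dot x_1=x_2,\quad\ldots,\quad\dot x_{d-1}=x_d,\qquad\dot x_d=f(x)+u.$$
For a scalar reference $r$, let $x_{\rm ref}=(r,\dot r,\ldots,r^{(d-1)})^T$ and
$$e=x-x_{\rm ref},\qquad v=\dot x_{\rm ref},\qquad c(t)=\frac{v_d(t)}{\|v(t)\|^2}.$$
We study the control law

$$u=-\mu_N(x)+r^{(d)}-k_c\,[\lambda_1\ \cdots\ \lambda_{d-1}\ 1]\,e+\gamma\,\sigma_N^2(x)\,c(t)\tag{2}$$

with a fixed weight $\gamma\in\mathbb R$. The controller of Lederer et al. (2021) is the case $\gamma=0$. With $b=(0,\ldots,0,1)^T$ and the companion matrix $A$ of the gains, the error dynamics are

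$$\dot e=Ae+b\big(g(x)+\gamma\sigma_N^2(x)c(t)\big).\tag{3}$$

**Assumption 2.** The matrix $A$ is Hurwitz. The reference $r$ is $P$-periodic and of class $C^{d+1}$, the curve $x_{\rm ref}$ lies in the interior of $\mathbb X$, and $v(t)\neq0$ for all $t$.

Let $z$ be the unique periodic solution of

$$\dot z=Az-b\,c(t).\tag{4}$$

It depends only on the reference and the gains. It is not identically zero, since $r^{(d)}\not\equiv0$ for a nonconstant periodic function $r$.

The right side of (3) is continuous, so solutions exist. We do not assume that they are unique. Below, $r_1>0$ is a sufficiently small constant depending only on $A$, $x_{\rm ref}$ and $\mathbb X$.

### 4.2 Tracking Error for Rough Kernels

We begin with a heuristic. Suppose that $g$ is smooth with a radial covariance $R$. A state that has moved with nominal velocity $v$ to the point $x$ is displaced by about $b\int g(x-uv)\,du$. Expanding $g$ in this displacement gives the mean input

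$$\int_0^\infty\partial_dR(uv)\,du=-R(0)\frac{v_d}{\|v\|^2}.\tag{5}$$

Intuitively, the state lingers where the regression error opposes its motion. The first-order term is averaged over about $1/h$ correlation lengths per unit time, which leaves a fluctuation of size $\sigma_*\sqrt h$. The drift should therefore dominate if $\nu<1/2$.

In this range $g$ is not differentiable, so the expansion is invalid. The following theorem shows that its conclusion nevertheless holds.

**Theorem 2.** *Consider the closed loop (3) under Assumptions 1 and 2 with $0<\nu\le1/2$, and set*
$$\kappa=\min\Big\{\frac{2\nu^2}{d},\ \frac{\nu(1-2\nu)}{1+3\nu}\Big\}.$$
*There is a constant $C$ such that, for every $\delta>0$, the following holds with overwhelming probability. Every solution with $\|e(0)\|\le r_1$ exists for all times and satisfies*

$$\big\|e(t)-(1-\gamma)\,\sigma_*^2\,z(t)\big\|\le\sigma_*^2\,h^{\kappa-\delta}\qquad\forall t\ge C\log N.\tag{6}$$

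The proof justifies (5) separately on each length scale, for a polynomial number of test trajectories. It then shows that arbitrary solutions follow test trajectories for short times. Finally, since there is a single input, two test trajectories with slightly different constant inputs enclose every solution long enough for the drift to become visible.

Since $\kappa>0$ for $\nu<1/2$, we immediately obtain the following.

**Corollary 3.** *Consider the setting of Theorem 2 with $\nu<1/2$. With overwhelming probability, uniformly over solutions with $\|e(0)\|\le r_1$,*
$$\limsup_{t\to\infty}\|e(t)\|=\begin{cases}(1+o(1))\,\sigma_*^2\max_t\|z(t)\|&\text{if }\gamma=0,\\[2pt] \mathcal O(\sigma_*^2h^{\kappa-\delta})&\text{if }\gamma=1.\end{cases}$$

The first line identifies the smallest ultimate bound of the standard controller, including its constant. Up to a logarithm, its order is the square of the order obtained from uniform error bounds. The second line shows that this controller nevertheless has a suboptimal rate. The correction needs only the reference and the posterior variance.

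### 4.3 Tracking Error for the Exponential Kernel

The exponential kernel, $\nu=1/2$, is the roughest Matérn kernel that is Lipschitz continuous. It thus lies on the boundary of the class covered by the variance bound of Lederer et al. (2021). Here $\sigma_*^2\asymp h\asymp N^{-1/(d+1)}$, and Theorem 2 has a matching lower bound.

**Theorem 4.** *Consider the closed loop (3) under Assumptions 1 and 2 with $\nu=1/2$. For every $\gamma\in\mathbb R$ and $\delta>0$, with probability tending to one, every solution with $\|e(0)\|\le r_1$ satisfies*
$$\sigma_*^2h^{\delta}\le\limsup_{t\to\infty}\|e(t)\|\le\sigma_*^2h^{-\delta}.$$

The variance still determines the exponent, but no choice of $\gamma$ improves it. Corollary 3 therefore has no polynomial gain at its endpoint.

### 4.4 Tracking Bias for Smooth Kernels

The asymptotic error analysis of Lederer et al. (2021) assumes a kernel with four continuous derivatives, which means $\nu>2$. For such kernels, (1) describes the mean of the tracking error.

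**Theorem 5.** *Consider the closed loop (3) under Assumptions 1 and 2 with $\nu>2$, and let $x_{\rm ref}$ be injective on $[0,P)$. On an event $\Omega_N$ of overwhelming probability, all solutions with $\|e(0)\|\le r_1$ converge to one periodic solution $e_{\rm per}$. Uniformly in $t$,*
$$E\big[e_{\rm per}(t)\mathbf 1_{\Omega_N}\big]=(1-\gamma)\,\sigma_*^2z(t)+o(\sigma_*^2).$$

Thus the same correction, $\gamma=1$, removes the leading bias. We do not claim a better pathwise rate for these kernels.

## 5 Evaluation for a Circular Reference

The limit can be computed in closed form for the reference and gains of Lederer et al. (2021, Section 6.3), namely $d=2$, $r(t)=2\sin t$, $k_c=4$ and $\lambda_1=2$. Here $c(t)=-\frac12\sin t$, and (4) becomes $\ddot z_1+4\dot z_1+8z_1=\frac12\sin t$. Hence
$$z_1(t)=\frac{7\sin t-4\cos t}{130},\qquad\|z(t)\|=\frac1{2\sqrt{65}}.$$
For every $\nu<1/2$, the error of the standard controller asymptotically runs on a circle of radius $\sigma_*^2/(2\sqrt{65})$. Neither the radius nor the phase depends on the realization of $f$ or of the noise. Up to factors $N^{o(1)}$, the rates are as follows.

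| Kernel | Bound from $\sup\lvert g\rvert$ | Error for $\gamma=0$ | Error for $\gamma=1$ |
|---|---|---|---|
| $\nu=1/4$ | $N^{-1/10}$ | $N^{-1/5}$ | at most $N^{-9/40}$ |
| $\nu=1/2$ | $N^{-1/6}$ | $N^{-1/3}$ | $N^{-1/3}$ |

## 6 Conclusion

This article shows that the posterior variance of a GP model acts as a force on a feedback linearized system. For $\nu<1/2$ the force determines the tracking error, and compensating it improves the convergence rate. At $\nu=1/2$ the error still has the exponent of the variance, and for $\nu>2$ the force produces the leading bias. We do not claim that the exponent $\kappa$ is optimal. The range $1/2<\nu\le2$, irregular designs and systems with several inputs are not treated.

## Appendix A. Proofs for the Regression Error

Throughout the appendices, let
$$\varepsilon=h^\nu,\qquad\Lambda=\sigma_n^2\Delta^d,\qquad\bar\nu=\nu+d/2,\qquad M=h^{-\iota},$$
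where $\iota>0$ is fixed and sufficiently small. Note that $\Delta\asymp h^{1+2\nu/d}$. We write $X\preceq a$ if $|X|\le M^Ca$ w.o.p., with an exponent $C$ that does not depend on $\iota$. All such estimates are uniform in their deterministic parameters, so polynomially many of them hold simultaneously. We fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two.

We use the following consequence of Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007).

**(G)** Let a continuous centered Gaussian field on a fixed compact set have standard deviation at most $a\ge N^{-C}$. Let its increments have $L^2$ norm at most $N^C\|x-x'\|^\varsigma$ for a fixed $\varsigma>0$. Then its supremum norm has $L^q$ norm $\lesssim a\sqrt{\log N}$ for each $q$. In particular, the supremum norm is at most $Ma$ w.o.p.

Conditioning reduces variances, so $g$ and its derivatives inherit the increment condition from the prior. So does $g^*$, because $\Lambda\Psi(h\omega)\lesssim\varphi(\omega)$.

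### A.1 Stationary Approximation

**Proof of Lemma 1.** Let $B=[-\pi/\Delta,\pi/\Delta]^d$. Split $f=f_{\rm lo}+f_{\rm hi}$ into independent parts with spectra in $B$ and in its complement. We realize the noise as the grid values of an independent stationary field with spectral density $\Lambda\mathbf 1_B$. These values are indeed independent with variance $\sigma_n^2$. Let $Y$ be the sum of this field and $f_{\rm lo}$, so that $y^{(i)}=Y(x^{(i)})+f_{\rm hi}(x^{(i)})$.

Folding the spectrum of $f_{\rm hi}$ into $B$ gives a density $\lesssim\Delta^{2\nu+d}$. Therefore

$$\Big\|\sum_ia_if_{\rm hi}(x^{(i)})\Big\|_2\lesssim\Delta^\nu\|a\|,\qquad\|\partial^\beta f_{\rm hi}(x)\|_2\lesssim\Delta^{\nu-|\beta|},\tag{7}$$

where the second bound follows by direct integration.

Let $m_0$ be obtained from $Y$ by the Fourier multiplier
$$\psi(\omega)=\frac{\varphi(\omega)}{\varphi(\omega)+\Lambda}=\frac1{1+(h^2/l^2+\|h\omega\|^2)^{\bar\nu}},$$
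and put $g^\circ=f-m_0$. This field is stationary, with spectral density $\Lambda\psi$ on $B$ and $\Lambda\psi/(1-\psi)$ outside $B$. Outside $B$ we have $\psi\lesssim\Delta^{2\nu}$. Moreover, $\psi(\omega)=\Psi(h\omega)(1+\mathcal O(h^2))$, since $\log(1+u^{\bar\nu})$ is Lipschitz on $[0,\infty)$. Hence a multiplier $1+\mathcal O(h^2+\Delta^{2\nu})$ transforms $g^\circ$ into a field $g^*$ with the required spectral density. As $\|\partial^\beta g^*(x)\|_2\lesssim h^{\nu-|\beta|}$, the difference $g^\circ-g^*$ satisfies the asserted bound.

Let $\Pi$ be the orthogonal projection onto the span of the observations. Since $\mu_N(x)=\Pi f(x)$, every $m(x)$ in this span satisfies
$$g-g^\circ=(I-\Pi)(m_0-m)-\Pi g^\circ .$$
The field $f_{\rm lo}-m_0$ is independent of $Y$ and $f_{\rm hi}$. Only $f_{\rm hi}$ therefore contributes to the covariance of $\partial^\beta g^\circ(x)$ and $\sum_ia_iy^{(i)}$. By (7) and $\|\sum_ia_iy^{(i)}\|_2\ge\sigma_n\|a\|$,
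$$\|\Pi\partial^\beta g^\circ(x)\|_2\lesssim\Delta^{2\nu-|\beta|}\lesssim h^{\nu-|\beta|}\Delta^\nu .$$

It remains to choose $m$. Let $w$ have the Fourier transform $\psi(\omega)\chi(\Delta\omega)$, and set $m(x)=\Delta^d\sum_iw(x-x^{(i)})y^{(i)}$. By the sampling theorem, the corresponding sum of $Y$ over the entire lattice applies the multiplier $\psi(\omega)\chi(\Delta\omega)$ to $Y$. Thus $\partial^\beta(m_0-m)(x)$ consists of three terms.

1. The frequency cutoff contributes a variance
$$\lesssim\int_{\|\omega\|\ge1/\Delta}\|\omega\|^{2|\beta|}\varphi^2/\Lambda\,d\omega\lesssim\Delta^{4\nu-2|\beta|}.$$

2. By (7) and Parseval's identity, $f_{\rm hi}$ contributes a variance
$$\lesssim\Delta^{2\nu+d}\int|\partial^\beta w|^2\,dx\lesssim\Delta^{2\nu+d}h^{-d-2|\beta|}\asymp\Delta^{2\nu}h^{2\nu-2|\beta|}.$$

3. The last term comes from lattice points outside $\mathbb X$. Let $n$ be the largest integer below $2\nu+2d$. The derivatives of order $n$ of $\omega^\beta\psi(\omega/h)\chi(\Delta\omega/h)$ are $\mathcal O(1+\|\omega\|^{2\bar\nu-n})$ near zero and $\mathcal O(\|\omega\|^{|\beta|-2\bar\nu})$ at infinity. They are thus bounded in $L^1$, which gives $|\partial^\beta w(x)|\lesssim h^{n-d-|\beta|}\|x\|^{-n}$. Since $\|Y(x)\|_2\lesssim1$ and $\mathbb K$ has positive distance from the boundary, this term has $L^2$ norm $\lesssim h^{n-d-|\beta|}\le h^{2\nu+1-|\beta|}$.

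Finally, $h^{\nu+1}\lesssim\Delta^\nu$ for $\nu\le1$, and $h^{\nu+1}\le h^2$ for $\nu\ge1$. All three terms therefore obey the asserted bound. ∎

### A.2 Decomposition into Layers

**Lemma 6.** *Let $\nu\le1/2$. On an enlarged probability space there are $\mathcal O(\log N)$ independent, smooth, stationary, centered Gaussian fields $g_j$. They have scales $\rho_j\in h2^{\mathbb Z}\cap[h^3,h/\varepsilon]$, each occurring at most twice, and amplitudes $\alpha_j=\min\{\rho_j^\nu,\varepsilon h^2/\rho_j^2\}$, with the following properties.*

*(a) The covariance $R_j$ is radial and vanishes at distances of at least $\ell_j=4M\rho_j$.*

*(b) The variable $\Gamma=1+\sum_j\sum_{m=0}^2\alpha_j^{-1}\rho_j^m\sup_{\mathbb X}\|\nabla^mg_j\|$ satisfies $\|\Gamma\|_q\lesssim\log^2N$ for each $q$, and $R_j(0)\lesssim\alpha_j^2$.*

*(c) The sum $\tilde g=\sum_jg_j$ satisfies $\sup_{\mathbb X}|g^*-\tilde g|\le M\varepsilon^3$ w.o.p., and $\sum_jR_j(0)=\sigma_*^2+\mathcal O(\varepsilon^4)$.*

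**Proof.** Let $\Psi_0(\omega)=\exp(-\bar\nu\|\omega\|^2)$. Since $\bar\nu>1$, the difference $\Psi-\Psi_0$ is positive away from zero. It is of order $\|\omega\|^2$ near zero and of order $\|\omega\|^{-2\bar\nu}$ at infinity. The derivatives of order $m$ of its square root are $\mathcal O(\|\omega\|^{1-m})$ and $\mathcal O(\|\omega\|^{-\bar\nu-m})$ in these two regions.

Split $\Psi-\Psi_0$ by a dyadic partition of unity consisting of squares of smooth radial functions. Keep $\Psi_0$ as one more piece, of scale $h$. Taking square roots represents $g^*$ in law as
$$\sum_j\alpha_j\rho_j^{-d/2}\int\Theta_j\Big(\frac{x-u}{\rho_j}\Big)W_j(du),$$
where the $W_j$ are independent white noises and all scales in $h2^{\mathbb Z}$ occur. By the derivative bounds and $d\ge2$, the radial functions $\Theta_j$ are bounded in Schwartz space. After enlarging the probability space, this sum equals $g^*$.

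Discard the scales outside $[h^3,h/\varepsilon]$ and replace the remaining $\Theta_j$ by $\Theta_j\chi(\cdot/M)$. This defines the $g_j$ and gives (a). The discarded amplitudes are below $\varepsilon^3$ and decay geometrically. The truncation changes $\Theta_j$ by less than any power of $1/M$ in $L^2$. Hence $\|(g^*-\tilde g)(x)\|_2\lesssim\varepsilon^3$. Also $\|\nabla^mg_j(x)\|_2\lesssim\alpha_j\rho_j^{-m}$ for $m\le3$. Now (G) gives (b) and (c). ∎

Summing over the scales yields, on $\mathbb X$,

$$\sum_j|g_j|\preceq\varepsilon,\qquad|\tilde g(x)-\tilde g(x')|\preceq\|x-x'\|^\nu,\qquad\sum_j\alpha_j\sqrt{\rho_j}\lesssim\varepsilon\sqrt h,\qquad\sum_j\alpha_j\rho_j^\nu\lesssim\varepsilon^2.\tag{8}$$

We also have $\alpha_j\le\varepsilon$ and $\rho_j\le h/\varepsilon\le\varepsilon$.

## Appendix B. Averaging of the Regression Error

Define
$$V(t,x)=v(t)+A(x-x_{\rm ref}(t))+\gamma\sigma_*^2c(t)b,\qquad\Phi(w)=\frac{w_d}{\|w\|^2},\qquad c_0=\tfrac14\min_t\|v(t)\|.$$
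Choose $r_0>0$ such that the closed $3r_0$-neighborhood $\mathbb K$ of the reference curve lies in the interior of $\mathbb X$. We also require $\|V(t,x)\|\ge2c_0$ for $\|x-x_{\rm ref}(t)\|\le3r_0$ and large $N$. In the rest of this appendix, $\nu\le1/2$.

### B.1 Test Trajectories

Let $[\cdot]$ denote clipping to $[-1/M,1/M]$. A *test trajectory* with deterministic offset $a$, $|a|\le\varepsilon$, is the unique solution of
$$\dot y=V(t,y)+b\big(a+[\tilde g(y)]\big),\qquad y(s_0)=y_0,$$
where $(s_0,y_0)$ is deterministic and $\|y_0-x_{\rm ref}(s_0)\|\le2r_0$. Its *life span* is $[s_0,s_0+1/M]$. By (8), clipping is inactive on $\mathbb X$ w.o.p.

Let $n$ be the unit vector in the direction of $V(s_0,y_0)$. On $[s_0,s_0+2/M]$, both $\dot y$ and $V(t,y)$ equal $V(s_0,y_0)+\mathcal O(1/M)$ for every realization. Their components along $n$ are therefore at least $c_0$.

Fix a layer $j$ and put $\tau=4\ell_j/c_0$. Let $\mathcal F_\zeta$ be generated by all other layers and by $g_j$ on the half-space $\{n\cdot x\le\zeta\}$. The trajectory is determined by these data until it leaves the half-space. Hence $S_t=n\cdot y(t)$ is a stopping time, and the trajectory up to time $t$ is measurable for $\mathcal G_t=\mathcal F_{S_t}$. We use two facts.

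**(I)** For a bounded stopping time $S$, conditionally on $\mathcal F_S$, the field $g_j$ on $\{n\cdot x\ge S+2\ell_j\}$ has its unconditional law.

To see this, round $S$ up to a multiple of $\ell_j$ and apply Lemma 6(a) on each value of the rounded time.

**(II)** Let $[s,s+T]$ be a deterministic subinterval of the life span. For $s+\tau\le t\le s+T$, let $\xi_t$ be $\mathcal G_{t+C\tau}$-measurable with $E[\xi_t\mid\mathcal G_{t-\tau}]=0$ and $|\xi_t|\lesssim M\Gamma^2\varrho$. Then $\sup_t|\int_{s+\tau}^t\xi_u\,du|\preceq\varrho\sqrt{\rho_jT}$.

Indeed, the integrals over consecutive blocks of length $\tau$ split into a bounded number of martingale difference sequences. There are at most $T/\tau$ blocks, each with $L^q$ norm $\lesssim M\varrho\tau\log^4N$. The Burkholder–Davis–Gundy and Markov inequalities give the claim. An incomplete block is bounded directly.

The measurability in (II) holds whenever $\xi_t$ uses only $\mathcal G_{t-\tau}$-measurable quantities and the values of $g_j$ within distance $\mathcal O(\tau)$ of $y(t-\tau)$. This is because $S_t$ grows at a rate of at least $c_0$.

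**Lemma 7.** *For a test trajectory $y$, a layer $j$ and a deterministic subinterval $[s,s+T]$ of the life span,*
$$\sup_{s\le t\le s+T}\Big|\int_s^t\big(g_j(y(u))+R_j(0)\Phi(V(u,y(u)))\big)\,du\Big|\preceq\alpha_j\sqrt{\rho_jT}+\alpha_j(\varepsilon\rho_j)^\nu T.$$

**Proof.** Times before $s+\tau$ contribute $\preceq\alpha_j\min\{\tau,T\}\preceq\alpha_j\sqrt{\rho_jT}$. For $t\ge s+\tau$, put $p=y(t-\tau)$, $w=V(t-\tau,p)$ and $q_u=p+uw$. Since $\tau\preceq\rho_j\le\varepsilon$, we have $\|y(t-\tau+u)-q_u\|\preceq\varepsilon\rho_j$ for $0\le u\le\tau$.

We predict $y(t)$ without using new values of layer $j$:
$$\hat y=p+\int_0^\tau\Big(V(t-\tau+u,q_u)+b\big(a+[(\tilde g-g_j)(q_u)]\big)\Big)du.$$
The Hölder bound in (8) gives
$$\Big\|y(t)-\hat y-b\int_0^\tau g_j(q_u)\,du\Big\|\preceq\rho_j(\varepsilon\rho_j)^\nu .$$
Both $y(t)$ and $\hat y$ lie within distance $\preceq\varepsilon\rho_j$ of $q_\tau$. Put $Q=\partial_dg_j(q_\tau)\int_0^\tau g_j(q_u)\,du$. The mean value theorem and Lemma 6(b) yield

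$$|g_j(y(t))-g_j(\hat y)-Q|\preceq\alpha_j(\varepsilon\rho_j)^\nu+\varepsilon\alpha_j^2\preceq\alpha_j(\varepsilon\rho_j)^\nu .\tag{9}$$

We now condition on $\mathcal G_{t-\tau}$. The point $\hat y$ is measurable and satisfies $n\cdot\hat y\ge S_{t-\tau}+4\ell_j$. By (I), $g_j(\hat y)$ has conditional mean zero.

The part $u\le\tau/2$ of $Q$ also has conditional mean zero, by (I) at the stopping time $S_{t-\tau}+\tau\,n\cdot w/2$. For $u\ge\tau/2$, both factors are evaluated in $\{n\cdot x\ge S_{t-\tau}+2\ell_j\}$. Therefore
$$E[Q\mid\mathcal G_{t-\tau}]=\int_0^{\tau/2}\partial_dR_j(uw)\,du=-R_j(0)\Phi(w),$$
where the last equality uses Lemma 6(a).

Apply (II) to $\xi_t=g_j(\hat y)+Q+R_j(0)\Phi(w)$ with $\varrho=\alpha_j$. Replacing $w$ by $V(t,y(t))$ changes $R_j(0)\Phi(w)$ by $\preceq\varepsilon\alpha_j^2$. Together with (9), this proves the lemma. ∎

**Lemma 8.** *There is a constant $K\ge4$, independent of $\iota$, with the following property. Let $0<\rho\le h$, $M^K\varepsilon\rho^\nu\le\eta\le\varepsilon$ and $T=\rho/\eta$. Let $y,y'$ be test trajectories whose offsets satisfy $|a'-a|\le\eta$ and whose life spans contain the deterministic interval $[s,s+T]$. Put $U=y'-y$. Then w.o.p., $\|U(s)\|\le\rho$ implies*
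$$\sup_{0\le t\le T}\|U(s+t)-U(s)-(a'-a)tb\|\lesssim\rho/M.$$

**Proof.** We may assume that the initial points are within $\mathcal O(1/M)$ of each other, since otherwise $\|U(s)\|>\rho$ for every realization. One direction $n$ then serves both trajectories. Facts (I) and (II) remain valid with $S_t=\max\{n\cdot y(t),n\cdot y'(t)\}$.

We estimate $\int_s^t(g_j(y')-g_j(y))\,du$ up to the first time at which $\|U\|=3\rho$. For $\rho_j\le\rho$, apply Lemma 7 to each trajectory separately. Including the drift term, this gives the bound $\preceq\rho^{\nu+1/2}\sqrt T+\rho^{2\nu}T$.

For $\rho_j>\rho$, put $\hat U=U(t-\tau)$ and $q=y(t-\tau)+\tau V(t-\tau,y(t-\tau))$, and let
$$\xi_t=\mathbf 1_{\{\|\hat U\|\le3\rho\}}\big(g_j(q+\hat U)-g_j(q)\big).$$
On the indicated event, both evaluation points are at least $4\ell_j-6\rho\ge2\ell_j$ ahead of $S_{t-\tau}$. Thus (I) and (II) apply with $\varrho=\alpha_j\rho/\rho_j$. The integral of $\xi$ is
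$$\preceq\rho\,\rho_j^{\nu-1/2}\sqrt T\le\rho^{\nu+1/2}\sqrt T.$$
The same bound holds directly for the contribution of times before $s+\tau$.

Before the exit time we have $\|\dot U\|\preceq\eta+\rho^\nu$. Replacing $U(t)$ by $\hat U$ in $g_j(y(t)+U(t))$ therefore costs $\preceq\alpha_j(\eta+\rho^\nu)$. Replacing $y(t)$ by $q$ in the difference $g_j(\cdot+\hat U)-g_j(\cdot)$ costs
$$\preceq(\alpha_j\rho/\rho_j^2)\,\varepsilon\rho_j\le\varepsilon\rho^\nu .$$

Summing over the layers and using $\rho^{2\nu}\le\varepsilon\rho^\nu\le M^{-K}\eta$, we obtain
$$\Big|\int_s^t(\tilde g(y')-\tilde g(y))\,du\Big|\preceq\rho^{\nu+1/2}\sqrt T+\varepsilon(\rho^\nu+\eta)T\le(2M^{-K/2}+\varepsilon)\rho .$$
The exponent hidden in $\preceq$ does not depend on $K$. For $K$ large and then $\iota$ small, the integral is at most $\rho/M$. The term $AU$ in the equation for $U$ contributes $\mathcal O(\rho T)=\mathcal O(\rho/M)$. Hence $\|U\|\le2\rho+\mathcal O(\rho/M)$, the exit does not occur, and the claim follows. ∎

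### B.2 Arbitrary Solutions

Set $\eta_0=M^2\varepsilon\Delta^\nu$. Since $h^2\le\varepsilon^2\lesssim\Delta^\nu$, Lemmas 1 and 6 and (G) show that w.o.p.

$$\sup_{x\in\mathbb K,\,t}\big|g(x)-g^*(x)+\gamma(\sigma_N^2(x)-\sigma_*^2)c(t)\big|\le\eta_0,\qquad\sup_{\mathbb K}|g^*-\tilde g|\le\eta_0.\tag{10}$$

An *$a$-path* is a Lipschitz curve on a half-line $[s_0,\infty)$ that satisfies
$$\|x-x_{\rm ref}\|\le r_0,\qquad\|\dot x-V(t,x)-b(a+\tilde g(x))\|\le2\eta_0\quad\text{a.e.}$$
It may depend on the field in an arbitrary way.

**Lemma 9.** *Let $\Delta\lesssim\rho\le h$ and $M^K\varepsilon\rho^\nu\le\eta\le\varepsilon$. Let $|a|,|a'|\le\varepsilon$ and $|a'-a|\le\eta$. Then w.o.p., for every $a$-path $x$, every $a'$-path $x'$ and every time $s$ with $\|x'(s)-x(s)\|\le\rho/2$,*
$$\|(x'-x)(s+t)-(x'-x)(s)-(a'-a)tb\|\le\rho/4\qquad\forall t\in[0,\rho/\eta].$$

**Proof.** Put $T_k=2^{-k}\rho/\eta$, so that $h^4\le T_0\le M^{-K}$. Let $k_*$ be the first index with $T_{k_*}\le h^4$. Then $k_*\lesssim\log N$ and $\eta T_{k_*}\gtrsim h^6$.

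Choose a $P$-periodic $h^8$-net of times and an $h^8$-net of $\mathbb K$. Consider all test trajectories with offset $a$ or $a'$ that start in these nets. Since $V$ is periodic, there are polynomially many up to shifts by $P$. Hence w.o.p. Lemma 8, with $\eta T_k$ in place of $\rho$, holds for all pairs of them, all net times and all $k\le k_*$. Rounding a time to the net costs $\mathcal O(h^8)$. The lemma therefore also holds at arbitrary times, provided that the initial distance is at most $\frac34\eta T_k$. The rest of the proof is deterministic.

For an $a$-path $x$ and a time $s$, select such a test trajectory $y^{x,s}$ with offset $a$. We require that it starts during $[s-h^8,s]$ and within $h^8$ of $x(s)$. Let
$$D_k=\sup_{x,s}\ \sup_{s\le t\le s+T_k}\frac{\|x(t)-y^{x,s}(t)\|}{\eta T_k}.$$
The Lipschitz constant of $\tilde g$ is $\preceq h^{-3}$, and $2\eta_0\le\eta/M$. Gronwall's inequality gives $D_{k_*}\le C/M$.

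Suppose that $D_{k+1}\le1/2$, and put $s'=s+T_{k+1}$. At time $s'$, the test trajectories $y^{x,s}$ and $y^{x,s'}$ differ by at most $D_{k+1}\eta T_{k+1}+Ch^8$. By Lemma 8, their distance grows by at most $C\eta T_{k+1}/M$ on $[s',s'+T_{k+1}]$. On this interval, $x$ is within $D_{k+1}\eta T_{k+1}$ of $y^{x,s'}$. Since $T_k=2T_{k+1}$, we get
$$D_k\le D_{k+1}+C/M.$$
By induction, $D_0\lesssim(\log N)/M=o(1)$. The same holds for $a'$-paths. Thus $x$ and $x'$ stay within $o(\rho)$ of test trajectories on $[s,s+T_0]$. One more application of Lemma 8 completes the proof. ∎

## Appendix C. Proofs for Tracking Control

Choose $\lambda_0>0$ with $\|\mathrm e^{At}\|\lesssim\mathrm e^{-\lambda_0t}$. For every $\nu$, Lemma 1 and (G) give $\sup_{\mathbb K}|g|\le M\varepsilon$ w.o.p. Variation of constants then shows that

$$\|e(t)\|\lesssim\mathrm e^{-\lambda_0t}\|e(0)\|+M\varepsilon\tag{11}$$

as long as $\|e\|\le r_0$. For $r_1$ small, all solutions with $\|e(0)\|\le r_1$ therefore exist globally and satisfy $\|e\|\le r_0$.

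### C.1 Rough Kernels

**Proof of Theorem 2.** Let $\theta=h^\kappa$ and
$$\rho=h\theta^{1/\nu},\qquad\eta=M^K\varepsilon^2\theta=M^K\varepsilon\rho^\nu,\qquad T=M^{-K'}\frac{h}{\varepsilon^2\theta^2},$$
where $K'$ is a large constant independent of $\iota$. The definition of $\kappa$ gives

$$\rho\gtrsim\Delta,\qquad\varepsilon^\nu\le\theta,\qquad h/\varepsilon^2\le\theta^{3+1/\nu}.\tag{12}$$

In particular, $T\le M^{-K'}$ and $Th/\theta\le M^{-K'}\rho$.

We work on the event on which (8), (10) and (11) hold, together with the following statements. Lemma 9 holds for the pairs of offsets $(0,\pm\eta)$. Lemma 7 holds on the first $2T$ time units of every test trajectory with offset $\pm\eta$ that starts in the nets. This event has overwhelming probability.

Every closed-loop solution $x$ under consideration is a $0$-path by (10). By (11), $\|e(t)\|\preceq\varepsilon$ for $t\ge t_*=C\log N$. Fix $s\ge t_*$. Let $y^\pm$ be test trajectories with offsets $\pm\eta$ that start next to $(s,x(s))$, as in the proof of Lemma 9. By the argument for (11), they satisfy $\|y^\pm-x_{\rm ref}\|\preceq\varepsilon$ for all later times. Hence they are $\pm\eta$-paths, and
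$$\Big|\sum_jR_j(0)\Phi(V(t,y^\pm))-\sigma_*^2c(t)\Big|\preceq\varepsilon^3 .$$

*Step 1: the test trajectories follow the averaged system.* Let $\bar x$ solve
$$\dot{\bar x}=V(t,\bar x)-\sigma_*^2c(t)b,\qquad\bar x(s)=x(s).$$
Sum Lemma 7 over the layers and use (8) and (12). Since $V$ is affine in $x$, Gronwall's inequality gives
$$\sup_{[s,s+T]}\|y^\pm-\bar x\|\preceq h^8+\eta T+\varepsilon\sqrt{hT}+\varepsilon^2\theta T\lesssim\big(M^{K-K'}+M^{-K'/2}\big)\frac h\theta .$$
We fix $K'$ so large that the left side is at most $h/\theta$.

*Step 2: the test trajectories enclose the solution.* We claim that

$$y_d^--\rho<x_d<y_d^++\rho\qquad\text{on }[s,s+T].\tag{13}$$

Suppose that (13) first fails at $t_1$. Until then, $|x_d-y^\pm_d|\le2h/\theta+\rho\le3h/\theta$. All three curves satisfy $\dot x_i=x_{i+1}$ for $i<d$. The vector of the first $d-1$ coordinates of $x-y^\pm$ therefore has norm $\mathcal O(h^8+Th/\theta)$, which is at most $\rho/8$.

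Assume that the upper inequality fails, the other case being symmetric. Let $t_0<t_1$ be the last time at which $x_d-y_d^+=\rho/8$. Then $\|x(t_0)-y^+(t_0)\|\le\rho/4$, and Lemma 9 gives
$$(x_d-y_d^+)(t_0+t)\le\tfrac38\rho-\eta t\qquad\text{for }0\le t\le\rho/\eta .$$
Thus $t_1>t_0+\rho/\eta$, and the difference is negative at $t_0+\rho/\eta$. It must cross $\rho/8$ again before $t_1$, which contradicts the choice of $t_0$. This proves (13). Together with the chain of integrators, it gives $\|x-\bar x\|\lesssim h/\theta$ on $[s,s+T]$.

*Step 3: iteration.* Put $D=e-(1-\gamma)\sigma_*^2z$. By (4), the function $\bar x-x_{\rm ref}-(1-\gamma)\sigma_*^2z$ solves the homogeneous equation with matrix $A$. We have therefore shown that
$$\|D(s+t)-\mathrm e^{At}D(s)\|\lesssim h/\theta\qquad\forall s\ge t_*,\ 0\le t\le T.$$
Summing over consecutive intervals of length $T$ yields
$$\|D(t)\|\lesssim\mathrm e^{-\lambda_0(t-t_*)}+\frac h{\theta T}=\mathrm e^{-\lambda_0(t-t_*)}+M^{K'}\varepsilon^2h^\kappa .$$
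Taking $\iota<\delta/K'$ and enlarging $C$ proves (6). ∎

### C.2 Exponential Kernel

**Proof of Theorem 4.** The upper bound is Theorem 2 with $\kappa=0$. For the lower bound, note that $\varepsilon^2=h$ and put $\rho=hM^{-2K-2}$. For small $\iota$ we have $\rho\gtrsim\Delta$.

Let $\mathcal B$ be the set of functions $G\in C(\mathbb K)$ for which some Lipschitz curve on $[0,\infty)$ satisfies
$$\|x-x_{\rm ref}\|\le\rho/8,\qquad\|\dot x-V(t,x)-bG(x)\|\le\eta_0\quad\text{a.e.}$$
This set is closed by the Arzelà–Ascoli theorem. Suppose that (10) holds and that some solution of (3) has $\limsup\|e\|<\rho/8$. Shifting time by a multiple of $P$ shows that $g^*\in\mathcal B$. It thus suffices to prove that $p_N=\Pr(g^*\in\mathcal B)\to0$.

Consider the offsets $a\in(h/M)\mathbb Z\cap[0,h]$, of which there are at least $M$. If $g^*+a\in\mathcal B$, then by (10) some $a$-path stays within $\rho/8$ of the reference. Suppose that this happens for two offsets $a\ne a'$. The difference of the two paths always has norm at most $\rho/4$, so it changes by at most $\rho/2$. However, Lemma 9 applies with
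$$\eta=|a-a'|\ge h/M=M^K\varepsilon\rho^{1/2}$$
and forces a change of at least $3\rho/4$. The events are therefore disjoint outside a set of negligible probability, and

$$\sum_a\Pr(g^*+a\in\mathcal B)\le1+o(1).\tag{14}$$

Let $\phi$ be a smooth function that equals one within distance $h$ of the reference curve and vanishes beyond distance $3h$. We choose it with $\|\nabla^m\phi\|\lesssim h^{-m}$ for each $m$. Its support has volume $\mathcal O(h^{d-1})$, so its squared Cameron–Martin norm for $g^*$ is
$$H^2=\frac1{(2\pi)^d\Lambda}\int(1+\|h\omega\|^{d+1})|\hat\phi(\omega)|^2d\omega\lesssim\frac{h^{d-1}}\Lambda\asymp h^{-2}.$$
Membership in $\mathcal B$ depends only on values at points where $\phi=1$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\Pr(g^*+a\in\mathcal B)=\Pr(g^*+a\phi\in\mathcal B)\ge\mathrm e^{-a^2H^2}p_N^2\gtrsim p_N^2 .$$
By (14), $p_N^2\lesssim1/M$. Choosing $\iota<\delta/(2K+2)$ completes the proof. ∎

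### C.3 Smooth Kernels

**Proof of Theorem 5.** Let $\Omega_N$ be the event that $\sup_{\mathbb K}\|\nabla^mg\|\le M\varepsilon h^{-m}$ for $m=0,1,2$. It has overwhelming probability by Lemma 1 and (G). Lemma 1 also gives $\|\nabla\sigma_N^2\|\lesssim\varepsilon^2/h$ on $\mathbb K$. On $\Omega_N$, the nonlinearity in (3) thus has Lipschitz constant $o(1)$ for $\|e\|\le r_0$.

Define $(\mathcal L\phi)(t)=\int_0^\infty\mathrm e^{Au}b\,\phi(t-u)\,du$. The map
$$e\mapsto\mathcal L\big[g(x_{\rm ref}+e)+\gamma\sigma_N^2(x_{\rm ref}+e)c\big]$$
is a contraction on the continuous $P$-periodic functions bounded by $r_0$. Its fixed point $e_{\rm per}$ attracts all solutions under consideration, by (11) and Gronwall's inequality.

Put $e_{\rm lin}=\mathcal L[g(x_{\rm ref})]$. On $\Omega_N$, we have $\|e_{\rm per}\|\lesssim M\varepsilon$ and $\|e_{\rm per}-e_{\rm lin}\|\lesssim M^2\varepsilon^2/h$. Taylor's formula and Lemma 1 give

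$$e_{\rm per}=e_{\rm lin}+\mathcal L\big[\nabla g(x_{\rm ref})^Te_{\rm lin}\big]+\gamma\sigma_*^2\mathcal Lc+\mathcal O(M^3\varepsilon^3h^{-2})+o(\varepsilon^2).\tag{15}$$

Since $\nu>2$, the remainder is $o(\varepsilon^2)$ for small $\iota$. By the Cauchy–Schwarz inequality, omitting $\mathbf 1_{\Omega_N}$ changes the expectations of the explicit terms by $o(\varepsilon^2)$. The first term is centered.

For the second term, write the covariance of $g^*$ as $\varepsilon^2R(\cdot/h)$. The function $R$ is radial and independent of $N$. It satisfies $\|\nabla R(y)\|\lesssim(1+\|y\|)^{-2}$, because $\omega\Psi(\omega)$ and its first two derivatives are integrable. By Lemma 1,
$$E\big[\nabla g(x_{\rm ref}(t))^Te_{\rm lin}(t)\big]=\frac{\varepsilon^2}h\int_0^\infty\nabla R\Big(\frac{x_{\rm ref}(t)-x_{\rm ref}(t-u)}h\Big)^T\mathrm e^{Au}b\,du+\mathcal O(\varepsilon^2h).$$

The reference is a simple regular closed curve, so $\|x_{\rm ref}(t)-x_{\rm ref}(t-u)\|\gtrsim\operatorname{dist}(u,P\mathbb Z)$. Substitute $u=kP+hu'$ on the interval $|u-kP|\le P/2$ and apply dominated convergence. Each earlier lap $k\ge1$ leads to $\int_{\mathbb R}\nabla R(u'v(t))\,du'$, which vanishes because $\nabla R$ is odd. The term $k=0$ leads to
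$$\int_0^\infty\partial_dR(u'v(t))\,du'=-R(0)c(t).$$
After division by $\varepsilon^2$, the expectation therefore converges boundedly to $-R(0)c(t)$. All functions are periodic, so the convergence is uniform after applying $\mathcal L$. Since $\varepsilon^2R(0)=\sigma_*^2$ and $z=-\mathcal Lc$, taking expectations in (15) proves the theorem. ∎

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.

I. Bailleul and R. Catellier. Rough flows and homogenization in stochastic turbulence. *Journal of Differential Equations*, 2017. arXiv:1601.01902.

T. Beckers, D. Kulić and S. Hirche. Stable Gaussian process based tracking control of Euler–Lagrange systems. *Automatica*, 2019.

S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.

M. Colombo, E. Hess-Childs and K. Rowan. Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields. arXiv:2608.05931, 2026.

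A. M. Davie. Uniqueness of solutions of stochastic differential equations. *International Mathematics Research Notices*, 2007.

L. Hewing, J. Kabzan and M. N. Zeilinger. Cautious model predictive control using Gaussian process regression. *IEEE Transactions on Control Systems Technology*, 2020a.

L. Hewing, E. Arcari, L. P. Fröhlich and M. N. Zeilinger. On simulation and trajectory prediction with Gaussian process dynamics. *Learning for Dynamics and Control*, 2020b.

H. Kesten and G. C. Papanicolaou. A limit theorem for turbulent diffusion. *Communications in Mathematical Physics*, 1979.

A. Lederer, J. Umlauft and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *Advances in Neural Information Processing Systems*, 2019.

A. Lederer, J. Umlauft and S. Hirche. Uniform error and posterior variance bounds for Gaussian process regression with application to safe control. arXiv:2101.05328, 2021.

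A. Lederer, J. Umlauft and S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.

A. V. Shaposhnikov. Some remarks on Davie's uniqueness theorem. *Proceedings of the Edinburgh Mathematical Society*, 2016.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 1984.

P. Sollich and C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems 17*, 2005.
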